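# What a Trusted Predictor Can Make Happen: An Entropy Law for Performative Prediction on Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A public forecast can steer interdependent agents only while they trust it. We determine how much protection this gives them. In every generic finite game on every network, a predictor with high initial trust can keep that trust against all learning agents exactly when, on each agent's neighbourhood, its log loss is at most the entropy of the behaviour it induces. When agents share one trust variable and forecasts may be correlated, we also solve the control problem with no restriction on trust. There is a sharp critical level of initial trust, given by $p$-dominance. Above it, the enforceable outcomes form an explicit Kullback–Leibler ball. Whenever this constraint binds, optimal welfare over $R$ rounds is $vR-\frac{3}{2\beta}\log R+O(1)$ for explicit $v,\beta$. In a collective risk dilemma, a predictor can be exactly right about all but two agents, gain everyone's trust, and hold the group one cooperator short of success forever.

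## 1 INTRODUCTION

Performative predictions change the outcomes they describe (Perdomo et al., 2020). Góis et al. (2025) brought this idea to populations that play a game. Their agents weigh a public forecast against an internal model, and update that weight, called *trust*, by Bayes' rule. Accurate forecasts can lock such a population into a poor equilibrium, while forecasts that raise welfare may use up trust. Góis et al. analyse the trust dynamics on a three-node chain and study larger networks numerically.

The general question remains: **which outcomes can a predictor sustain when it has to earn its trust?** The answer describes both the best available mechanism and the worst available manipulation.

One might expect capable agents to force the predictor to announce equilibria. They cannot do so by learning from the past. A predictor that randomizes makes the population unpredictable to everyone who has not seen its forecast. It then outscores every such observer, and can spend the surplus on misleading forecasts. We compute the exact exchange rate:

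- We characterize the long-run behaviour compatible with trust, for all generic finite games and all networks (Theorem 3.1). The predictor needs no knowledge of the agents' internal models.
- For shared trust, we find the initial trust needed to take control (Theorem 3.3) and all outcomes that can then be enforced (Theorem 3.4).
- In the same setting, we determine optimal finite-horizon welfare up to an additive constant, by relating the control problem to a branching random walk (Theorem 3.6).
- For the collective risk dilemma, we obtain exact trade-offs and a manipulation that leaves every agent worse off than if it always defected (Section 4).

## 2 A MODEL FOR TRUSTED PREDICTION IN GAMES

There are $N$ agents on a graph. Agent $i$ has a finite action set $Y_i$ and a payoff $\pi_i(y_i,y_{\mathcal N(i)})$, where $\mathcal N(i)$ is its set of neighbours. Let $Y=\prod_iY_i$.

Agent $i$ *watches* a set of agents $O_i\supseteq\mathcal N(i)$. We write $y^i$ for the restriction of $y\in Y$ to $O_i$, and $p^i$ for the corresponding marginal of a distribution $p$. The forecast class $\mathcal P$ is either the product distributions on $Y$ or all of $\Delta(Y)$. Logarithms are natural.

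### 2.1 Agent Model

Every agent starts with trust $\tau_0\in(0,1)$. Round $t$ proceeds as follows.

1. Agent $i$'s *internal model* outputs a full-support distribution $\alpha_{t,i}$ for $y^i$. It may be any function of all past forecasts and actions.
2. The predictor publishes $p_t\in\mathcal P$.
3. Agent $i$ best-responds to $b_{t,i}=\tau_{t-1,i}\,p_t^i+(1-\tau_{t-1,i})\,\alpha_{t,i}$, breaking ties by a fixed rule.
4. Trust becomes $\tau_{t,i}=\tau_{t-1,i}\,p_t^i(y_t^i)/b_{t,i}(y_t^i)$.

The log-odds $L_{t,i}=\log\frac{\tau_{t,i}}{1-\tau_{t,i}}$ therefore satisfy
$$L_{t,i}=L_0+\sum_{s\le t}\log\frac{p_s^i(y_s^i)}{\alpha_{s,i}(y_s^i)}.\tag{1}$$

The model of Góis et al. has product forecasts, $O_i=\mathcal N(i)$ and static internal models. Our internal models may learn, and may be built with knowledge of the game and the predictor's strategy. They do not see the current forecast or the predictor's coins. A simple example is *Laplace's rule*, which predicts each value of $y^i$ in proportion to one plus its past count.

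### 2.2 Plans and Credibility

A pair $(p,y)\in\mathcal P\times Y$ is *obedient* if every $y_i$ is a best response to $p$. It is *strict* if these best responses are unique and $p(y)>0$.

**Assumption 2.1.** (Generic game) (a) Every obedient pair is a limit of strict pairs. (b) No agent is indifferent between two actions against a pure profile. (c) Every agent watches someone who has no strictly dominant action.

Parts (a) and (b) hold for almost every perturbation of the costs of actions (Appendix A). Part (c) excludes agents for whom there is nothing to predict. The assumption is in force throughout Section 3.

**Definition 2.2.** (Credible plan) A *plan* is a probability distribution $\lambda$ on obedient pairs. Let $\ell_i(\lambda)=\mathbb E_\lambda[-\log p^i(y^i)]$, and let $H_i(\lambda)$ be the Shannon entropy of $y^i$ under $\lambda$. The plan is *credible* if
$$\ell_i(\lambda)\le H_i(\lambda)\qquad\text{for every agent } i.\tag{2}$$

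A run *realizes* $\lambda$ if all trusts tend to $1$ and the empirical distribution of $(p_t,y_t)$ converges weakly to $\lambda$.

## 3 MODEL DYNAMICS

### 3.1 Outcomes Compatible with Trust

**Theorem 3.1.** (Entropy law)

1. Suppose agents use Laplace's rule. In every run where all trusts tend to $1$, every limit point of the empirical distribution is a credible plan.
2. For every $\delta>0$ there is $\bar\tau<1$ with the following property. For every credible plan $\lambda$ there is a random forecast sequence, drawn before play begins, that realizes $\lambda$ with probability at least $1-\delta$, for any $\tau_0\ge\bar\tau$ and any internal models.

(proof in Appendix B)

Thus counting frequencies already enforces (2), and no way of learning from the past enforces more.

Since $\ell_i$ is linear and $H_i$ is concave, credible plans form a convex set. For any continuous accuracy score, their accuracy–welfare Pareto front is given by a convex program.

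To interpret (2), subtract the conditional entropy $H(y^i\mid p)$ from both sides:
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(y^i\mid p)\,\big\|\,p^i\big)\le I(p;y^i).$$
The predictor may be miscalibrated by as much as the mutual information between its forecasts and the behaviour they cause.

### 3.2 Critical Trust and Enforceable Outcomes

When the population keeps a single track record, we can treat low initial trust and drop the requirement that trust tend to $1$.

**Assumption 3.2.** (Shared trust) Every agent watches the whole population, all use the same internal model $\alpha_t$, and $\mathcal P=\Delta(Y)$.

Payoffs may still be given by any graph. Define
$$\rho(y)=\sup\{\tau\in[0,1]: y\text{ is the unique best response to }(1-\tau)\delta_y+\tau p\text{ for all }p\},$$
$$q(y)=\max\{b(y):(b,y)\text{ is obedient}\},$$
each equal to $0$ if the set is empty. Here $1-\rho(y)$ is the $p$-dominance threshold of Morris et al. (1995). The number $q(y)$ is the largest probability a belief can give to $y$ while still inducing it.

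Put $\tau^*=\max_y\rho(y)$ and $Z=\sum_yq(y)$. Assumption 2.1(b,c) gives $\tau^*<1$.

**Theorem 3.3.** (Critical trust) Under Assumption 3.2:

1. If $\tau_0<\tau^*$, some internal model keeps play at one pure Nash equilibrium forever, and trust below $\tau^*$, whatever the predictor does.
2. If $\tau_0>\tau^*$, there is $\zeta>1$ such that a predictor who knows $\alpha_t$ can ensure $1-\tau_t\le(1-\tau_0)\zeta^{-t}$ for all $t$, against every internal model.

Moreover, $Z>1$. (proof in Appendix C)

In a game with no pure equilibrium $\tau^*=0$, so any positive trust suffices.

Call $\mu\in\Delta(Y)$ *enforceable* if, for every internal model, some forecast sequence makes the empirical distribution of play converge to $\mu$. This definition places no condition on trust.

**Theorem 3.4.** (Enforceable outcomes) Under Assumption 3.2, let $\tau_0>\tau^*$. Then $\mu$ is enforceable if and only if
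$$\mathrm{KL}(\mu\,\|\,q/Z)\le\log Z.\tag{3}$$
Every such $\mu$ can be enforced with trust tending to $1$. (proof in Appendix C)

**Corollary 3.5.** (Confining play) In the setting of Theorem 3.4, a set $A\subseteq Y$ supports an enforceable distribution if and only if $q(A):=\sum_{y\in A}q(y)\ge1$.

In particular, let payoffs lie in $[0,1]$. Suppose each profile in $A$ is induced by some forecast under which every deviation loses at least $\varepsilon$. Then $|A|\ge1+1/\varepsilon$ suffices, whatever the population size. (proof in Appendix C)

### 3.3 Optimal Welfare

Fix any objective $W:Y\to\mathbb R$, such as social welfare. The predictor's value over $R$ rounds is
$$V_R=\inf_{\text{internal model}}\ \sup_{p_1,\dots,p_R}\ \sum_{t=1}^RW(y_t).$$
Let $A^*$ be the set of maximizers of $W$ on $\{q>0\}$. If $q(A^*)\ge1$, Corollary 3.5 shows that earning trust costs nothing in the long-run average. The next theorem covers the remaining case.

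**Theorem 3.6.** (Finite-horizon value) Under Assumption 3.2, let $\tau_0>\tau^*$ and $q(A^*)<1$. There is a unique pair $(\beta,v)$ with $\beta>0$ such that
$$\mu^*(y)=q(y)\,e^{\beta(W(y)-v)}$$
is a probability distribution under which $W$ has mean $v$. This $\mu^*$ is the unique enforceable distribution maximizing expected $W$, and
$$V_R=vR-\frac{3}{2\beta}\log R+O(1).$$
The error term is bounded in terms of the game, $W$ and $\tau_0$. (proof in Appendix D)

### 3.4 Agents Who Check the Forecast

Theorem 3.1 shows that any further protection must come from outside our class of internal models. Letting them read the current forecast is enough. The following is a log-loss version of the calibration argument of Kakade and Foster (2008).

**Proposition 3.7.** (A defence) Allow $\alpha_{t,i}$ to depend on $p_t$. There are internal models, independent of payoffs, such that whenever all trusts tend to $1$, every limit plan satisfies $\operatorname{law}(y^i\mid p)=p^i$ for all $i$. If forecasts are products and everyone is watched by someone, almost every forecast in such a plan is a Nash equilibrium. (proof in Appendix E)

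## 4 THE COLLECTIVE RISK DILEMMA

We return to the setting of Góis et al., with product forecasts and individual trust based on neighbours. Agent $i$'s group is $\{i\}\cup\mathcal N(i)$, and it succeeds if at least $k_i$ members cooperate, where $2\le k_i\le|\mathcal N(i)|+1$. From a unit endowment, failure costs $r$ and cooperation costs $c\in(0,r)$. An agent cooperates exactly when it assigns probability above $\theta=c/r$ to having $k_i-1$ cooperating neighbours.

**Proposition 4.1.** (Static internal models) Suppose Assumption 2.1(a) holds, $\alpha_{t,i}=\alpha_i$, and the all-defect forecast is followed at trust $\tau_0$. A plan $\lambda$ can be realized from $\tau_0$ if and only if $\ell_i(\lambda)\le\mathbb E_\lambda[-\log\alpha_i(y^i)]$ for all $i$. (proof in Appendix F)

The next two results need no genericity. On the three-node chain studied by Góis et al., the only self-fulfilling binary forecast is all-defect. Let $h$ denote binary entropy.

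**Proposition 4.2.** (Three-node chain) Let all $k_i=2$ and $\theta=3/5$, and consider the long-run frequency with which all groups succeed.

1. If internal models predict independent cooperation with probability $0.8$, and $\tau_0=1/2$, its supremum over all predictors is $\log25/\log40\approx0.873$.
2. Under Laplace's rule it is at most $s^*\approx0.682$, the positive root of $h(s)=s\log(5/2)$. Every $s\in(0,s^*)$ is attained against arbitrary internal models, with probability at least $1-\delta$, once $\tau_0$ is high enough.

(proof in Appendix F)

The same power can harm the population.

**Proposition 4.3.** (One cooperator short) Consider a clique with threshold $2\le k\le N-1$. Suppose $\theta<1/2$ and $\binom N{k-1}>\theta^{-2}$. For every $\delta>0$ and high enough $\tau_0$, one predictor achieves all of the following with probability at least $1-\delta$, against any internal models:

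- exactly $k-1$ agents cooperate in every round;
- in every round, the forecast is certain and correct about $N-2$ agents;
- every agent's trust tends to $1$;
- every agent's average payoff tends to $1-r-c(k-1)/N$.

(proof in Appendix F)

Always defecting guarantees $1-r$, so everyone does worse than in any equilibrium. The hypotheses already hold for $N=8$, $k=4$ and $\theta=1/6$.

## 5 RELATED WORK

The trust update and the conflict between accuracy and welfare come from Góis et al. (2025), the closest earlier work. Brown et al. (2022) study stateful performativity, and Hardt et al. (2022) measure a predictor's power to steer. Perdomo (2025) and Farina and Perdomo (2026) obtain calibrated or stable predictors without smoothness assumptions. Mahrous and Di Pietro (2026) find a spectral threshold for retraining with several learners. These works do not characterize the outcomes that Bayesian trust permits.

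Best responses to calibrated forecasts lead to correlated equilibria (Foster and Vohra, 1997). With a common deterministic forecast they lead to Nash equilibria (Kakade and Foster, 2008; Foster and Hart, 2018). Theorem 3.1 identifies the corresponding set when forecasts are judged by likelihood against a rival model.

Jain and Perchet (2024) and Feng and Tang (2025) study persuasion about an exogenous state under calibration constraints. Building and spending credibility goes back to Sobel (1985) and Bénabou and Laroque (1992). Schwartzstein and Sunderam (2021) study persuasion by better-fitting models, and Zhang et al. (2023) steer learners with payments. Our predictor has neither payments nor exogenous information, and creates its informational advantage itself.

Entropy acts as a budget in the repeated games of Gossner and Vieille (2002) and Gossner et al. (2006). The distribution $q/Z$ is an analogue of Shtarkov's (1987) normalized maximum likelihood, and our upper bounds use standard coding arguments. The $\frac32\log$ correction for branching processes is due to Bramson (1978) and, in discrete time, to Addario-Berry and Reed (2009) and Hu and Shi (2009). We use Mallein's (2016) estimates; our contribution there is the reduction from the control problem.

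## 6 DISCUSSION

A good track record is weak evidence that a performative predictor is benign, because the predictor may have caused the variation it appears to explain. Proposition 3.7 suggests comparing a forecast with recalibrated versions of itself, as well as with rivals that do not see it.

The results have limits. Agents are myopic, and the predictor knows the game. With individual trust, Theorem 3.1 covers runs in which trust tends to $1$, and we do not characterize what can be gained by sacrificing some agents' trust. The sharp threshold and the finite-horizon formula require Assumption 3.2.

## 7 CONCLUSION

Bayesian trust imposes one inequality per agent: log loss cannot exceed induced entropy. Under shared trust, this yields explicit formulas for the outcomes a predictor can enforce and the welfare it can reach, above a sharp level of initial trust. Finding that level under individual trust remains open.

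# Supplementary Materials

## A GENERICITY

Add a term $\xi_i(y_i)$ to each payoff $\pi_i$. Assumption 2.1(b) fails only on finitely many hyperplanes of vectors $\xi$.

For (a), fix $y$ and a set $U$ from a countable base of open sets of $\mathcal P$. Call $\xi$ *bad* if $y$ is a best response to some forecast in $U$, but the unique best response to none. Raising every $\xi_i(y_i)$ by the same positive amount turns a best response into a unique one. Each line in that direction therefore contains at most one bad point. The bad set is Borel, so it is null by Fubini's theorem.

Outside the countable union of these sets, every obedient pair is a limit of pairs with unique best responses. Uniqueness is an open condition and full-support forecasts are dense, which gives (a).

## B THE ENTROPY LAW

### B.1 Necessity

On an alphabet of size $n$, Laplace's rule gives a sequence with counts $t_1,\dots,t_n$, length $t$ and empirical entropy $H$ the probability
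$$\binom{t+n-1}{n-1}^{-1}\binom{t}{t_1,\dots,t_n}^{-1}\ge(t+1)^{-n}e^{-tH}.\tag{4}$$
Let $\hat\lambda_t$ be the empirical distribution of pairs. By (1),
$$L_{t,i}-L_0\le t\big(H_i(\hat\lambda_t)-\ell_i(\hat\lambda_t)\big)+|Y|\log(t+1).$$
The left side is eventually positive. Since $H_i$ is continuous and $\ell_i$ is lower semicontinuous, every limit point satisfies (2).

The largest gain any agent can obtain by deviating from $y$ against $p$ is a continuous function of $(p,y)$. It tends to zero along the run because $b_{t,i}-p_t^i\to0$. Hence limit points are supported on obedient pairs. This proves Theorem 3.1(1). ∎

### B.2 Sufficiency

Call a plan *safe* if it is supported on finitely many strict pairs and has $\ell_i<H_i$ for all $i$.

**Lemma B.1.** (Slack) A safe plan $\lambda^\circ$ exists.

*Proof.* Let $\sigma$ be a Nash equilibrium, possibly mixed. It is a product distribution, so $\sigma\in\mathcal P$. For a strict pair put
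$$g_i(p,y)=\log\frac{p^i(y^i)}{\sigma^i(y^i)}\in(-\infty,\infty].$$
Fix a small $\varepsilon>0$. We choose one strict pair for each agent $j$ without a strictly dominant action.

*Suppose $j$ mixes under $\sigma$.* Take $a$ in the support of $\sigma_j$, and obtain $p$ from $\sigma$ by replacing $\sigma_j$ with $\delta_a$. The action $a$ remains a best response for $j$, so there is an obedient pair $(p,y)$ with $y_j=a$. Whenever $\sigma^i(y^i)>0$, the ratio $p^i(y^i)/\sigma^i(y^i)$ is $1/\sigma_j(a)$ if $j\in O_i$, and $1$ otherwise. By Assumption 2.1(a), some nearby strict pair has $g_i\ge-\varepsilon$ for all $i$, and $g_i\ge\frac12\log(1/\sigma_j(a))>0$ for all $i$ watching $j$.

*Suppose $\sigma_j=\delta_a$.* Since $a$ is not strictly dominant, some obedient pair has $y_j\ne a$, and hence so does some strict pair. Choose it independently of $\varepsilon$. It has $g_i=\infty$ for every $i$ watching $j$.

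Give weight $1$ to each pair of the first kind and weight $\varepsilon$ to each of the second, and normalize to a plan $\nu$. For small $\varepsilon$, Assumption 2.1(c) gives $\mathbb E_\nu g_i>0$ for all $i$.

Let $\lambda_\sigma$ be the plan with $p=\sigma$ and $y\sim\sigma$. Put $\lambda=(1-\eta)\lambda_\sigma+\eta\nu$, with outcome marginal $\mu$. Then
$$H_i(\lambda)-\ell_i(\lambda)=(1-\eta)\,\mathrm{KL}(\sigma^i\|\mu^i)+\eta\,\mathbb E_\nu\log\frac{p^i(y^i)}{\mu^i(y^i)}.$$
The first term is nonnegative. The last expectation tends to $\mathbb E_\nu g_i>0$ as $\eta\to0$. So all these differences are positive for small $\eta>0$. Replacing the finitely many atoms $(\sigma,y)$ by close enough strict pairs preserves this. ∎

**Lemma B.2.** (Approximation) Every credible plan $\lambda$ is a weak limit of safe plans.

*Proof.* The losses $\ell_i(\lambda)$ are finite. By the strong law, empirical distributions of independent samples from $\lambda$ almost surely converge to $\lambda$, together with all their $\ell_i$ and $H_i$. Move their atoms slightly to strict pairs. This gives finitely supported plans converging to $\lambda$ with $\ell_i-H_i\le o(1)$.

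Mix these with $\lambda^\circ$, using a weight that tends to zero slowly enough. Concavity of $H_i-\ell_i$ makes the mixtures eventually safe. ∎

**Lemma B.3.** (Running safe plans) In any finite game, let $\lambda_0,\lambda_1,\dots$ be safe plans converging to $\lambda$, and let $\delta>0$. There is a random forecast sequence that realizes $\lambda$ with probability at least $1-\delta$, against any internal models, whenever $\tau_0\ge\bar\tau$. Here $\bar\tau<1$ depends only on the game, $\lambda_0$ and $\delta$.

*Proof.* By strictness there is $h_m\ge0$ such that, for every atom $(p,y)$ of $\lambda_m$, an agent $i$ with log-odds at least $h_m$ answers $p$ with $y_i$, whatever its internal model says.

Divide time into stages $m=0,1,\dots$. In stage $m$, draw pairs $(p_t,\tilde y_t)$ independently from $\lambda_m$ and publish $p_t$. Let $\mu_t$ be the law of $\tilde y_t$. Evaluating the internal models on the drawn history, define
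$$G_{t,i}=\sum_{s\le t}\log\frac{p_s^i(\tilde y_s^i)}{\mu_s^i(\tilde y_s^i)},\qquad K_{t,i}=\prod_{s\le t}\frac{\alpha_{s,i}(\tilde y_s^i)}{\mu_s^i(\tilde y_s^i)}.$$

Because $\alpha_{s,i}$ depends only on the past, $K_{t,i}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, $K_{t,i}\le2N/\delta$ for all $t,i$, except with probability $\delta/2$.

Within a stage, each $G_{t,i}$ is a random walk with bounded steps and drift $H_i(\lambda_m)-\ell_i(\lambda_m)>0$. Choose $a_m\ge0$ so that, even if stage $m$ lasted forever, none of these walks would fall more than $a_m$ below its starting value, except with probability $\delta2^{-m-3}$. Then make stage $m$ long enough that every walk gains at least $h_{m+1}+a_{m+1}+m+1$, except with probability $\delta2^{-m-3}$. These choices do not involve the internal models, and all the exceptional probabilities sum to at most $\delta$.

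Take $L_0\ge h_0+a_0+\log(2N/\delta)$. Outside the exceptional events,
$$L_0+G_{t,i}-\log K_{t,i}\ge h_m+m$$
before every round of stage $m$. As long as play has agreed with the draws, the left side equals $L_{t,i}$ by (1). Induction gives $y_t=\tilde y_t$ for all $t$, and all trusts tend to $1$.

The draws are independent and their laws converge to $\lambda$. The strong law, applied to a countable dense set of continuous test functions, shows that their empirical distribution converges to $\lambda$ almost surely. ∎

Theorem 3.1(2) follows by applying Lemma B.3 with $\lambda_0=\lambda^\circ$, followed by the plans of Lemma B.2. ∎

## C CRITICAL TRUST AND ENFORCEABLE OUTCOMES

### C.1 Setup

Under Assumption 3.2 all agents hold the same belief $b_t$. The *doubt* $d_t=1-\tau_t$ evolves by
$$d_t=d_{t-1}\,\alpha_t(y_t)/b_t(y_t).\tag{5}$$
While trust is positive, the predictor can produce exactly those beliefs with $b_t\ge d_{t-1}\alpha_t$ coordinatewise. Since $b_t(y_t)\le q(y_t)$ and $d_t\le1$, every run satisfies
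$$d_0\prod_{s\le t}\alpha_s(y_s)\le\prod_{s\le t}q(y_s).\tag{6}$$

By Assumption 2.1(a), any profile $y$ that is a best response to some belief has $q(y)>0$, and is the unique best response to some full-support belief $s_y$. Let $b_y$ attain the maximum defining $q(y)$. If $y$ is a best response to a belief, mixing in any positive amount of $s_y$ makes it the unique one.

### C.2 Below the Threshold

Take $y$ with $\rho(y)=\tau^*>\tau_0$, and $\varepsilon>0$ with $d_0(1-\varepsilon)>1-\tau^*$. Use any full-support model with $\alpha_t(y)\ge1-\varepsilon2^{-t}$.

If $y$ was played in all rounds before $t$, then (5) gives
$$b_t(y)\ge d_{t-1}\alpha_t(y)\ge d_0\prod_{s\le t}\alpha_s(y)\ge d_0(1-\varepsilon)>1-\rho(y).$$
By the definition of $\rho$, the profile $y$ is played again. Also $d_t\ge d_0(1-\varepsilon)$, so $\tau_t<\tau^*$. This proves Theorem 3.3(1). ∎

### C.3 Above the Threshold

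**Lemma C.1.** (Uncertain models can be beaten) If $\alpha\in\Delta(Y)$ is not a point mass, some best-response profile $y$ to $\alpha$ has $q(y)>\alpha(y)$.

*Proof.* Let $U=\prod_iU_i$ be the set of best-response profiles to $\alpha$. Suppose $q\le\alpha$ on $U$. Then $\alpha>0$ on $U$.

Let $\sigma$ be a Nash equilibrium of the game restricted to $U$. For small $\varepsilon>0$, each $y$ in its support is a best response to $(1-\varepsilon)\alpha+\varepsilon\sigma$. Indeed, actions outside $U_i$ remain worse, and actions inside $U_i$ tie against $\alpha$. Thus
$$(1-\varepsilon)\alpha(y)+\varepsilon\sigma(y)\le q(y)\le\alpha(y)$$
on the support of $\sigma$. This forces $\sigma=\alpha$, so the support of $\alpha$ is exactly $U$.

Some $U_i$ has more than one element. By Assumption 2.1(b), at least two do. Hence
$$|U|>1+\sum_i(|U_i|-1).$$
Counting linear equations, there is a nonzero signed measure $e$ on $U$, of total mass zero, against which each agent $i$ is indifferent among $U_i$.

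For small $\varepsilon>0$, $\alpha+\varepsilon e$ is a distribution with best-response set $U$. At any $y$ with $e(y)>0$ we obtain $q(y)>\alpha(y)$, a contradiction. ∎

**Lemma C.2.** (Uniform gain) If $\tau_0>\tau^*$, there is $\zeta>1$ such that every $\alpha\in\Delta(Y)$ admits a strict pair $(b,y)$ with $b\ge d_0\alpha$ and $b(y)\ge\zeta\alpha(y)$.

*Proof.* We first find, for each $\alpha$, a strict pair with $b>d_0\alpha$ in every coordinate and $b(y)>\alpha(y)$.

If $\alpha$ is not a point mass, take $y$ from Lemma C.1 and
$$b=(1-\varepsilon-\varepsilon^2)\alpha+\varepsilon b_y+\varepsilon^2s_y$$
for small $\varepsilon>0$.

If $\alpha=\delta_z$, choose $\tau\in(\rho(z),\tau_0)$. Some belief $b'=(1-\tau)\delta_z+\tau p$ has a best response $y\ne z$. Take $b=(1-\varepsilon)b'+\varepsilon s_y$ for small $\varepsilon>0$.

In both cases the same pair satisfies the lemma's inequalities on a neighbourhood of $\alpha$, for some $\zeta>1$. Compactness of $\Delta(Y)$ gives a uniform $\zeta$. ∎

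Whenever $d_{t-1}\le d_0$, the belief that Lemma C.2 gives for $\alpha_t$ is available. By (5) it divides the doubt by at least $\zeta$. This proves Theorem 3.3(2).

Applying the lemma to $\alpha=q/Z$ gives $q(y)\ge b(y)\ge\zeta q(y)/Z$ with $q(y)>0$. Hence $Z>1$. ∎

### C.4 The Enforceable Set

Condition (3) is equivalent to $\sum_y\mu(y)\log(\mu(y)/q(y))\le0$.

Against Laplace's rule, (4) and (6) show that the empirical distribution $\hat\mu_t$ of any run satisfies
$$\sum_y\hat\mu_t(y)\log\frac{\hat\mu_t(y)}{q(y)}\le\frac{|Y|\log(t+1)-\log d_0}{t}.$$
So (3) is necessary.

Conversely, if (3) holds, the plan with $y\sim\mu$ and $p=b_y$ is credible. Use Theorem 3.3(2) to raise trust to $\bar\tau$, then apply Theorem 3.1(2) with $\delta=1/2$. Success has positive probability, so a successful forecast sequence exists. This proves Theorem 3.4. ∎

For Corollary 3.5, the minimum of $\sum\mu\log(\mu/q)$ over distributions on $A$ is $-\log q(A)$. If $p$ induces $y$ with margin $\varepsilon$, then $y$ is still a best response to $(p+\varepsilon\delta_y)/(1+\varepsilon)$. Thus $q(y)\ge\varepsilon/(1+\varepsilon)$. ∎

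## D THE FINITE-HORIZON VALUE

### D.1 The Optimal Distribution

Let $\Lambda(\beta)=\log\sum_yq(y)e^{\beta W(y)}$. The conditions on $(\beta,v)$ say that $v=\Lambda'(\beta)$ and $\beta\Lambda'(\beta)-\Lambda(\beta)=0$.

Since $Z>1>q(A^*)$, the function $W$ is not constant on $\{q>0\}$. Hence $\beta\Lambda'-\Lambda$ increases strictly on $[0,\infty)$, from $-\log Z<0$ to $-\log q(A^*)>0$. It has a unique zero.

For any enforceable $\mu$,
$$\beta(\mathbb E_\mu W-v)=\sum_y\mu(y)\log\frac{\mu(y)}{q(y)}-\mathrm{KL}(\mu\|\mu^*)\le-\mathrm{KL}(\mu\|\mu^*).$$
The distribution $\mu^*$ satisfies (3) with equality, so it is the unique maximizer.

### D.2 Two Branching Random Walk Estimates

Put $X(y)=\beta(W(y)-v)$. Consider a branching random walk started from one particle at $0$. Each particle has $k\ge0$ children with probability $Z^k/(1+Z)^{k+1}$. Each child is independently displaced by $X(y)$, with $y\sim q/Z$.

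The mean number of children is $Z>1$, and $\sum qe^X=1$ and $\sum qXe^X=0$. Displacements are bounded and the number of children has all moments. Hypotheses (1.1)–(1.3) of Mallein (2016) therefore hold. We use two of his estimates.

**(M1)** (Theorem 4.1 there.) Let $M_n$ be the largest position in generation $n$, or $-\infty$ after extinction. There is $c_0>0$ with $\mathbb P(M_n\ge-\frac32\log n)\ge c_0$ for all $n\ge1$.

**(M2)** (Lemma 3.1 there, as applied in the proof of Lemma 4.2.) Let $S_k$ be the centred random walk with steps $X(y)$, $y\sim\mu^*$. Put $f(k)=\frac32\log\frac{R-k+1}{R+1}$. There is $C$ such that, for all $1\le k\le R$ and $z\ge0$,
$$\mathbb P\big(S_j<f(j)+z\text{ for }1\le j<k,\ \ S_k\ge f(k)+z\big)\le C(1+z)k^{-3/2}.$$

### D.3 Upper Bound

Let $\mathcal C$ be the set of words $u=(y_1,\dots,y_k)$ over $\{q>0\}$, with $1\le k\le R$, whose partial sums of $X$ first reach $f+z$ at step $k$. Write $q(u)=\prod_jq(y_j)$. Since $q=\mu^*e^{-X}$, (M2) gives
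$$\sum_{u\in\mathcal C}q(u)\le C(1+z)e^{-z}\sum_{k=1}^R\Big(\frac{R+1}{k(R-k+1)}\Big)^{3/2}\le C'(1+z)e^{-z}.$$
Fix $z$, independently of $R$, so that this is at most $d_0/4$.

Define a law on $Y^R$ as follows. For each $u\in\mathcal C$, with probability $2q(u)/d_0$ begin with $u$ and continue uniformly. With the remaining probability, which is at least $1/2$, draw the whole sequence uniformly. The successive conditional distributions form a full-support internal model.

This model gives each prefix $u\in\mathcal C$ probability at least $2q(u)/d_0$. By (6), no run can begin with $u$. Every run therefore has
$$\sum_{t\le R}X(y_t)<f(R)+z=z-\tfrac32\log(R+1).$$
Dividing by $\beta$ and adding $vR$ gives the upper bound on $V_R$.

### D.4 Lower Bound

Choose $\kappa\ge1$ so that every $y$ with $q(y)>0$ is the unique best response to $(1-1/\kappa)s_y+\alpha/\kappa$, for every $\alpha$. Write $x=\kappa d$, where $d>0$ is the current doubt.

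If $x<1$, the belief
$$b=(1-x)\,b_y+x\big((1-1/\kappa)s_y+\alpha/\kappa\big)$$
is available, because $b\ge d\alpha$. It induces $y$ and has $b(y)\ge(1-x)q(y)$. By (5), the next value of $x$ satisfies
$$x'\le\frac{x}{1-x}\cdot\frac{\alpha(y)}{q(y)}.\tag{7}$$

Let $F_n(w)=\mathbb P(M_n\ge w)$. The offspring generating function is $s\mapsto1/(1+Z(1-s))$. Conditioning on the first generation gives
$$F_0(w)=\mathbf 1[w\le0],\qquad F_n(w)=\frac{D}{1+D},\quad\text{where }D=\sum_yq(y)F_{n-1}(w-X(y)).$$

**Claim.** If $x<F_n(w)$, the predictor can ensure that $X$ sums to at least $w$ over the next $n$ rounds, against every internal model.

For $n=0$, the hypothesis forces $w\le0$. For $n\ge1$, it says that $x<1$ and $x/(1-x)<D$. Both $\alpha$ and $y\mapsto q(y)F_{n-1}(w-X(y))/D$ are probability distributions. So some $y$ in the support of the second satisfies
$$\alpha(y)\le q(y)F_{n-1}(w-X(y))/D.$$
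Induce this $y$. By (7), $x'<F_{n-1}(w-X(y))$, and the claim follows by induction.

By Theorem 3.3(2), a number $n_0$ of rounds independent of $R$ brings $x$ below $c_0$. Apply the claim and (M1) with $n=R-n_0$ and $w=-\frac32\log n$. This gives
$$\sum_{t\le R}X(y_t)\ge-\tfrac32\log R-O(1),$$
which completes the proof of Theorem 3.6. ∎

## E AGENTS WHO CHECK THE FORECAST

Consider continuous maps $\phi$ from $\mathcal P$ to full-support distributions for $y^i$. Choose a countable family whose logarithms are uniformly dense among those of all such maps. Let agent $i$'s internal model be a Bayesian mixture of the experts $\phi(p_t)$, with positive prior weights.

The mixture's cumulative likelihood is at least a constant times that of each expert. As in Appendix B.1, every limit point $\lambda$ is then a plan with
$$\ell_i(\lambda)\le\mathbb E_\lambda[-\log\phi(p)(y^i)]$$
for all $\phi$ in the family, and hence for all continuous $\phi$.

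A measurable $\phi$ bounded away from zero is an almost-everywhere limit of continuous maps with the same lower bound, so the inequality extends to it. Take $\phi(p)=(1-\varepsilon)\operatorname{law}(y^i\mid p)+\varepsilon\cdot\text{uniform}$ and let $\varepsilon\to0$. This gives $\ell_i(\lambda)\le H(y^i\mid p)$, which forces $\operatorname{law}(y^i\mid p)=p^i$.

If agent $j$ is watched, every action of $j$ that $p$ predicts with positive probability is therefore played with positive probability given $p$. By obedience it is a best response. A product forecast with this property for all $j$ is a Nash equilibrium. ∎

## F THE COLLECTIVE RISK DILEMMA

**Proof of Proposition 4.1.** Necessity follows from (1) and lower semicontinuity of $\ell_i$.

For sufficiency, replace $H_i(\lambda)$ by $\mathbb E_\lambda[-\log\alpha_i(y^i)]$ in Lemmas B.2 and B.3. In the latter, use $\alpha_i$ in place of $\mu_t^i$, so that $K_{t,i}=1$. The all-defect pair serves as $\lambda^\circ$. It is followed at every trust level above $\tau_0$, and each use raises every agent's log-odds by a fixed positive amount. Repeating it first brings all trusts above $\bar\tau$. ∎

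**Proof of Proposition 4.2.** All groups succeed only when all three agents cooperate. In such a round the centre assigns probability above $3/5$ to exactly one end cooperating. Its belief $b_t$ thus gives probability below $2/5$ to what it observes. The update (5) holds for the centre's own doubt, which never exceeds $1$.

In part 1, a round of full success multiplies this doubt by at least $0.64/0.4=1.6$. Any other round multiplies it by at least $0.04$. A limiting frequency $s$ therefore satisfies $s\log1.6\le(1-s)\log25$, that is, $s\le\log25/\log40$.

In part 2, the two ends have identical beliefs and always act alike. Let $s'\ge s$ be the frequency with which they cooperate. By (4) and (5), $s\log(5/2)\le h(s')$. If $s\ge1/2$, then $h(s')\le h(s)$. Since $h(s)/s$ is decreasing and $s^*>1/2$, we get $s\le s^*$ in all cases.

For attainability, announce cooperation probabilities $(1,1,\frac25-\varepsilon)$ along the chain with probability $s$, and $(0,0,0)$ otherwise. These forecasts strictly induce all-cooperate and all-defect. The loss is zero for the ends, and $-s\log(\frac25-\varepsilon)$ for the centre.

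For $s$ below the relevant bound and small $\varepsilon$, all the required inequalities are strict. Lemma B.3, with this plan in every stage, proves part 2. Its static version proves part 1, since the all-defect forecast is followed at $\tau_0=1/2$. ∎

**Proof of Proposition 4.3.** Choose $u<\theta$ close enough to $\theta$ that $2u(1-u)>\theta$ and $\binom N{k-1}>u^{-2}$.

Draw a uniform set $S$ of $k-1$ agents, and two further agents as decoys. Forecast cooperation with probability $1$ on $S$, $1-u$ for each decoy, and $0$ elsewhere. The forecast probability that exactly $k-1$ others cooperate is:

- $2u(1-u)>\theta$ for a member of $S$;
- $u<\theta$ for a decoy;
- $u^2<\theta$ for anyone else.

So the forecast strictly induces cooperation by exactly $S$, and it errs only on the decoys. Each $\ell_i$ is at most $2\log(1/u)$. Since $|S|$ is fixed, the actions of the other agents determine $S$, so $H_i=\log\binom N{k-1}>\ell_i$.

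The plan is safe. Apply Lemma B.3 with this plan in every stage; its proof shows that play agrees with the draws in every round. The group always fails, and each agent cooperates with limiting frequency $(k-1)/N$, which gives the stated payoff. ∎
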